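\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\uc}{\underline{c}}

\title{When to admit customers to a queue with earliness,
tardiness and waiting costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A Poisson number of customers, with mean $\lambda$, choose when to
join a single-server queue and pay linear earliness, waiting and tardiness
costs, as in the model of Sherzer and Kerner. We let the operator choose the
opening hours, which may be any closed set of times, and ask which choice
minimizes the equilibrium cost. The answer is a \emph{last call}: admit freely
up to some time, close, and reopen for a single instant. For every $\lambda$
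and every service distribution with finite variance, a last call is optimal up
to an explicit additive constant that does not depend on $\lambda$. In the
fluid model it is exactly optimal, and we find it in closed form. In the
stochastic model some last call always beats unrestricted admission, whereas a
closing time alone never does. The largest possible saving per customer is of
order $\lambda$ if tardiness costs more than waiting, of order $\sqrt\lambda$
if they cost the same, and bounded if waiting costs more.
\end{abstract}

\section{Introduction}

Many facilities cannot charge for congestion or assign appointments, but can
decide when their doors are open. A cafeteria and a walk-in clinic are
examples. Their customers would like to come at about the same time, say time
$0$, and each of them weighs coming early against waiting and against being
served late. Sherzer and Kerner~\cite{SK} modeled this as a game with costs
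$\beta_1$, $\alpha$ and $\beta_2$ per unit of earliness, waiting and
tardiness. They derived the symmetric equilibrium when arrivals are
unrestricted, and when they are confined to a given interval.

In this study the hours are a decision. The operator announces a closed set
$A\subseteq\R$ of times at which customers may join. It may be an interval,
several shifts, a grid of slots, or anything else. The service order remains
first-come first-served, and customers who join together are ordered at
random. We ask which set is best, and how much it saves.

It turns out that one gap is enough. We call $(-\infty,a]\cup\{b\}$, with
$a<b$, a \emph{last-call set}. Let the service time $X$ have mean $1$. Our main
result, Theorem~\ref{thm:main}, gives a last-call set with an equilibrium whose
cost per customer exceeds that of any equilibrium for any set $A$ by at most
\begin{equation}\label{eq:K}
K=\frac{(\alpha+\beta_2)^2}{2}
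\left(\frac1{\beta_1}+\frac1{\beta_2}\right)\E X^2 .
\end{equation}
The cost itself grows linearly in the mean number of customers $\lambda$,
while $K$ does not depend on $\lambda$.

This accuracy lets us determine the value of controlling the hours
(Theorem~\ref{thm:gain}). The best saving per customer is always positive. It
is of order $\lambda$ if $\alpha<\beta_2$ and of order $\sqrt\lambda$ if
$\alpha=\beta_2$, and in both cases we find the leading coefficient. If
$\alpha>\beta_2$ it is bounded. In the fluid model a last call is exactly
optimal, and its effect on the cost is to replace $\beta_2$ by an explicit rate
$\gamma\le\beta_2$ (Theorem~\ref{thm:fluid}). Hours with a gap may have several
equilibria. We show that if $\alpha\ge\beta_1$, then \emph{every} equilibrium
for our set is optimal up to a constant (Theorem~\ref{thm:robust}).

Section~\ref{sec:lit} explains the mechanism and reviews earlier work.
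Section~\ref{sec:model} sets up the stochastic and fluid models.
Section~\ref{sec:free} treats unrestricted admission,
Section~\ref{sec:design} treats the operator's problem, and
Section~\ref{sec:concl} concludes.

\section{Motivation and literature review}\label{sec:lit}

\subsection{Motivation}

In equilibrium all customers have the same expected cost, so the operator has
to help those who are served last. Think of a cafeteria with deterministic
flows. If the doors stay open, the last customer finds no queue and pays for
tardiness only. Extending the rush by a minute raises her cost by $\beta_2$.

Suppose instead that the cafeteria closes its doors, clears the line, and then
lets all the remaining customers in together. They face a lottery over
positions and care about the average one. Extending the rush by a minute now
adds half a minute of waiting and half a minute of tardiness, which costs
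$(\alpha+\beta_2)/2$. The gap is essential, because otherwise each of them
would come a moment before the others.

This suggests comparing $\alpha$ with $\beta_2$. It does not tell us whether
more elaborate hours do better. Nor does it cover a stochastic queue, where
the server may become idle at any time and every gap adds to that risk.

\subsection{Literature review}

The study of strategic arrival times to a stochastic queue began with Glazer
and Hassin~\cite{GH}, and its deterministic counterpart goes back to
Vickrey~\cite{V}. Tardiness costs were studied by Jain, Juneja and
Shimkin~\cite{JJS}, Haviv~\cite{H}, and Juneja and Shimkin~\cite{JS}, and
general service times by Breinbjerg~\cite{B}. Sherzer and Kerner~\cite{SK}
added the earliness cost used here. They found that an opening time creates an
atom followed by a gap, and computed the social cost in the fluid model for
given opening and closing times. See~\cite{HR} for a survey.

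The closest work on our question is by Hassin and Kleiner~\cite{HK}. In a model
with waiting costs only, they showed that restricting arrivals to two or three
instants can lower the equilibrium cost. The idea of using admission times as
an instrument is theirs. We know of no earlier result that optimizes over all
admission sets, in either a stochastic or a fluid model.

Other studies change the service order~\cite{dPF,PO} or use
prices~\cite{ADL,JJS}. In particular, in the analysis of a one-step toll by
Arnott, de Palma and Lindsey~\cite{ADL}, a randomly ordered mass of commuters
departs when the toll is lifted. The average of the waiting and tardiness
rates, and the comparison between these rates, already appear there. Here the
mass is created without money.

Some of our tools are also borrowed. Lemma~\ref{lem:earliest} uses Tarski's
fixed point argument, and Lemma~\ref{lem:compare} is a version of the
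first-crossing argument in~\cite[Lemma 4]{SK}. The convexity of waiting times
in the arrival epochs is familiar from appointment scheduling.

\section{The models}\label{sec:model}

\subsection{The stochastic model}

The number of customers is Poisson with mean $\lambda>0$, and so is the number
of others faced by a given customer. Service times are independent copies of
$X>0$, with $\E X=1$ and $\sigma^2:=\E X^2<\infty$. Exponential service, as
in~\cite{SK}, has $\sigma^2=2$. The server works whenever a customer is
present. Service is first-come first-served, and ties are broken uniformly at
random.

Fix $\alpha,\beta_1,\beta_2>0$, and put
\[
\kappa=\alpha+\beta_2,\qquad \delta=\frac{\beta_1\beta_2}{\beta_1+\beta_2}.
\]
We write $x\vee y=\max\{x,y\}$, $x^+=x\vee0$ and $x^-=(-x)^+$. A customer who
arrives at $t$ and enters service at $s\ge t$ pays
\[
\beta_1t^-+\alpha(s-t)+\beta_2s^+=\phi(s)-\eta(t),
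\]
where $\phi(s)=\alpha s+\beta_2s^+$ and $\eta(t)=\alpha t-\beta_1t^-$. The
function $\phi$ is convex with slopes in $[\alpha,\kappa]$, and $\eta$ is
concave with slopes at least $\alpha$.

Let $C_F(t)$ be the expected cost of arriving at $t$ when the others draw their
arrival times independently from $F$. An \emph{admission set} is a nonempty
closed set $A\subseteq\R$. A distribution $F$ on $A$ is an \emph{equilibrium
for $A$ with cost $c$} if $C_F\ge c$ on $A$, with equality $F$-almost
everywhere. Its social cost is $\lambda c$. Since
$C_F(t)\ge\beta_1t^-+\beta_2t^+$, such an $F$ is supported in
$[-c/\beta_1,c/\beta_2]$. The operator's value is
\[
c^*=\inf\{c:\text{ some admission set has an equilibrium with cost }c\}.
\]

It is convenient to index customers by their order rather than by time. Give
them \emph{labels} that form a unit-rate Poisson process, and let $S_k$ be the
total service time of the labels in $[0,k]$. Then $S$ is a compound Poisson
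process with $\E S_k=k$ and $\operatorname{Var}S_k=\sigma^2k$. A
\emph{schedule of mass $m\ge0$} is a nondecreasing function
$\tau:[0,m]\to\R$. Label $k$ arrives at $\tau(k)$, and service is in the order
of the labels. By Lindley's recursion, a tagged customer with label $k$ almost
surely enters service at
\[
D_\tau(k)=\sup_{0\le j\le k}\{\tau(j)+S_k-S_j\}.
\]
Her expected cost is $P_\tau(k)=\E\phi(D_\tau(k))-\eta(\tau(k))$. We call
$\tau$ \emph{$c$-feasible} if $P_\tau(k)\le c$ for all $k$. Note that
$D_\tau(k)$ is nondecreasing and convex in $\tau$, so $P_\tau(k)$ is convex in
$\tau$. Also, for $j\le k$,
\begin{equation}\label{eq:D}
D_\tau(j)+S_k-S_j\le D_\tau(k)\le \bigl(D_\tau(j)\vee\tau(k)\bigr)+S_k-S_j .
\end{equation}

Let $k(t)$ be the length of the interval $\{j:\tau(j)<t\}$. A customer who
arrives at $t$, ahead of anyone else who arrives at $t$, enters service at
\[
B_\tau(t)=t\vee\sup_{j:\,\tau(j)<t}\{\tau(j)+S_{k(t)}-S_j\},
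\]
and her expected cost is $\widehat C_\tau(t)=\E\phi(B_\tau(t))-\eta(t)$. If
$\tau$ is strictly increasing on $[0,k]$, then
$\widehat C_\tau(\tau(k))=P_\tau(k)$.

A distribution $F$ with bounded support corresponds to the left-continuous
schedule $\tau(k)=\inf\{t:\lambda F(t)\ge k\}$, $0<k\le\lambda$, with
$\tau(0)=\tau(0+)$. A customer who joins an atom has a uniform label within it.
Therefore
\begin{equation}\label{eq:C}
C_F(t)=\E\,G\bigl(B_\tau(t),\lambda F(\{t\})\bigr)-\eta(t),\qquad
G(y,\ell)=\int_0^1\E\phi(y+S_{u\ell})\,du .
\end{equation}
The function $G$ is nondecreasing and $\kappa$-Lipschitz in each variable, and
$G(y,0)=\phi(y)$. By Jensen's inequality,
\begin{equation}\label{eq:G}
G(y,\ell)\ge\phi(y+\ell/2)\ge\phi(y)+\alpha\ell/2 .
\end{equation}

\begin{lem}\label{lem:noatom}
Let $F$ be an equilibrium, with cost $c$ and schedule $\tau$, for a set that
contains every real $t\le a$, where $a\le\infty$. Then $F$ has no atom at any
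$t\le a$. If $m=\lambda F(a)>0$, then $P_\tau=c$ on $[0,m]$.
\end{lem}
\begin{proof}
If $t\le a$ is an atom, then $c=C_F(t)>\widehat C_\tau(t)$ by~\eqref{eq:G}. A
time $t'<t$ that is not an atom costs at most $\E\phi(B_\tau(t))-\eta(t')$.
This is less than $c$ when $t'$ is close to $t$, a contradiction. Hence $\tau$
is strictly increasing on $[0,m]$, and $P_\tau=c$ almost everywhere there.
By~\eqref{eq:D}, $P_\tau$ is left-continuous on $(0,m]$ and right-continuous
at $0$.
\end{proof}

\subsection{The fluid model}

In the fluid model a volume $\lambda$ of customers is served at unit rate. All
the definitions above, and Lemma~\ref{lem:noatom}, apply with $S_k=k$. In this
model we set $\sigma=0$ and $K=0$. Statements below concern the stochastic
model unless we say otherwise.

\section{The case without admission constraints}\label{sec:free}

This section identifies the benchmark that the operator has to beat. Its lemmas
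are also used to construct equilibria in Section~\ref{sec:design}.

\subsection{Stochastic model}

\begin{lem}\label{lem:earliest}
If a $c$-feasible schedule of mass $m$ exists, then there is a pointwise
earliest one, $\tau$. It is strictly increasing, $P_\tau=c$ on $[0,m]$, and
$\widehat C_\tau(t)\ge c$ for all $t\le\tau(m)$.
\end{lem}
\begin{proof}
Put $(\Phi\tau)(k)=\eta^{-1}\bigl(\E\phi(D_\tau(k))-c\bigr)$. The map $\Phi$
preserves the pointwise order, and by~\eqref{eq:D} its values are strictly
increasing schedules. A schedule is $c$-feasible exactly when
$\Phi\tau\le\tau$. All feasible schedules are bounded below by $-c/\beta_1$.
Let $\tau$ be their pointwise infimum. For each feasible $\bar\tau$ we have
$\Phi\tau\le\Phi\bar\tau\le\bar\tau$, so $\Phi\tau\le\tau$. Then $\Phi\tau$ is
feasible too, and so $\Phi\tau=\tau$. This proves all but the last claim.

Suppose that $\widehat C_\tau(t)<c$ for some $t\le\tau(m)$, and let $k=k(t)$.
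Move every label $j\le k+\epsilon$ with $\tau(j)>t$ to time $t$. The result is
a schedule, and labels that are not moved pay no more than before. A moved
label has $j\ge k$ and enters service by $B_\tau(t)+S_j-S_k$. It therefore pays
at most $\widehat C_\tau(t)+\kappa\epsilon$, which is below $c$ for small
$\epsilon>0$. By minimality, no label was moved. Since $\tau$ is strictly
increasing, this forces $k=m$ and $t=\tau(m)$. But then
$\widehat C_\tau(t)=P_\tau(m)=c$.
\end{proof}

\begin{lem}\label{lem:compare}
Let $\tau$ and $\bar\tau$ be schedules of mass $m$. If $\bar\tau$ is
$\bar c$-feasible and $\widehat C_\tau(t)\ge c$ for all $t\le\bar\tau(m)$, then
$c\le\bar c$.
\end{lem}
\begin{proof}
If $\tau\le\bar\tau$, then $B_\tau(\bar\tau(m))\le D_{\bar\tau}(m)$ and we are
done. Otherwise let $k=\inf\{j:\tau(j)>\bar\tau(j)\}$. Take $j$ with
$\tau(j)>\bar\tau(j)$, and put $t=\bar\tau(j)$. Under $\tau$, only labels below
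$j$ arrive before $t$, and those below $k$ arrive no later than under
$\bar\tau$. Hence $B_\tau(t)\le D_{\bar\tau}(j)+S_j-S_k$, which gives
$c\le\bar c+\kappa(j-k)$. We can take $j$ arbitrarily close to $k$.
\end{proof}

\begin{lem}\label{lem:delete}
If $\tau$ is a $c$-feasible schedule of mass $m+\epsilon$, with $\epsilon>0$,
then the schedule $k\mapsto\tau(k+\epsilon)$ of mass $m$ is
$(c-\zeta)$-feasible for some $\zeta>0$.
\end{lem}
\begin{proof}
Delete the customers with labels in $[0,\epsilon]$. This delays no one. Before
the deletion, label $k\ge\epsilon$ entered service no earlier than
$\tau(0)+S_k$. After it, she enters service by
$\tau(m+\epsilon)+S_k-S_\epsilon$. So we may take
$\zeta=\alpha\,\E(S_\epsilon+\tau(0)-\tau(m+\epsilon))^+$, which is positive
because $S_\epsilon$ is unbounded.
\end{proof}

Let $c_0$ be the infimum of all $c$ for which a $c$-feasible schedule of mass
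$\lambda$ exists. Constant schedules show that $c_0$ is finite.

\begin{thm}\label{thm:free}
The set $\R$ has an equilibrium, and each of its equilibria has cost $c_0$.
Every equilibrium for a set $(-\infty,a]$ has cost at least $c_0$.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:noatom}, an equilibrium with cost $c$ for either kind of set
has a $c$-feasible schedule. So $c\ge c_0$. For the set $\R$,
Lemma~\ref{lem:compare} also gives $c\le c_0$.

As $c\downarrow c_0$, the earliest $c$-feasible schedules of mass $\lambda$
increase and remain bounded. By monotone convergence their limit is
$c_0$-feasible. Let $\tau$ be the earliest $c_0$-feasible schedule. By
Lemma~\ref{lem:earliest}, it defines an equilibrium for $\R$ unless
$\widehat C_\tau(t)<c_0$ for some $t>\tau(\lambda)$. In that case, setting
$\tau=t$ on $(\lambda,\lambda+\epsilon]$ keeps the schedule $c_0$-feasible for
small $\epsilon$. Lemma~\ref{lem:delete} then contradicts the definition of
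$c_0$.
\end{proof}

\subsection{Fluid model}

The proofs of Lemmas~\ref{lem:earliest} and~\ref{lem:compare} apply unchanged
to the fluid model. There the unrestricted equilibrium has cost
$c_0=\delta\lambda$, and the social optimum has average cost $\delta\lambda/2$
\cite[Theorems 2 and 3]{SK}.

\section{The case with designed admission constraints}\label{sec:design}

\subsection{Stochastic model}

In an equilibrium with cost $\beta_1T$, no one arrives before $-T$. The best
that the last customers can hope for is that the server has worked on their
predecessors without interruption since $-T$. Accordingly, for $T\ge0$ define
\begin{gather*}
\Psi_T(m,\ell,b)=\E\,G\bigl(b\vee(S_m-T),\ell\bigr)-\eta(b),\\
H(T)=\min_{0\le m\le\lambda,\ b\in\R}\Psi_T(m,\lambda-m,b),\qquad
H_0(T)=\min_{b\in\R}\Psi_T(\lambda,0,b).
\end{gather*}
These quantities involve only compound Poisson distributions, and no queueing
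dynamics. The function $\Psi$ is continuous, is $\kappa$-Lipschitz in each of
$T$, $m$ and $\ell$, and is at least $\beta_1b^-+\beta_2b^+$. So the minima are
attained, and $H$ and $H_0$ are nonnegative, continuous and nonincreasing. Let
$\uc$ and $\uc_0$ be the unique solutions of
\begin{equation}\label{eq:root}
\uc=H(\uc/\beta_1),\qquad \uc_0=H_0(\uc_0/\beta_1).
\end{equation}

\begin{thm}\label{thm:main}
For every $\lambda>0$, with $K$ as in~\eqref{eq:K}, the following hold.
\begin{enumerate}
\item[(a)] Every equilibrium for every admission set has cost at least $\uc$.
\item[(b)] Some last-call set has an equilibrium with cost $\uc+K$.
\item[(c)] $\uc_0\le c_0\le\uc_0+K$.
\end{enumerate}
In particular, $\uc\le c^*\le\uc+K$, and a last call is optimal up to $K$.
\end{thm}

We need two lemmas. The first turns a plan in which no one pays more than $c$
into an equilibrium with cost $c$.

\begin{lem}\label{lem:implement}
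Let $\bar\tau\le b$ be a $c$-feasible schedule of mass $m\le\lambda$, and
suppose that
\[
\E\,G\bigl(b\vee D_{\bar\tau}(m),\lambda-m\bigr)-\eta(b)\le c .
\]
Then some last-call set has an equilibrium with cost $c$.
\end{lem}
\begin{proof}
Let $\tau\le\bar\tau$ be the earliest $c$-feasible schedule of mass $m$, and
put $a=\tau(m)\le b$. By Lemma~\ref{lem:earliest}, its labels pay $c$, and no
time $t\le a$ costs less. If $m=\lambda$, choose any $b'>a\vee(c/\beta_2)$.
Arriving at $b'$ costs more than $c$, so $\tau$ defines an equilibrium for
$(-\infty,a]\cup\{b'\}$.

If $m<\lambda$, consider the continuous function
\[
g(t)=\E\,G\bigl(t\vee D_\tau(m),\lambda-m\bigr)-\eta(t).
\]
By~\eqref{eq:G}, $g(a)>P_\tau(m)=c$. Since $D_\tau\le D_{\bar\tau}$, we have
$g(b)\le c$. Choose $b'\in(a,b]$ with $g(b')=c$, and let all the labels in
$(m,\lambda]$ arrive at $b'$. This does not affect the cost of any time
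$t\le a$, so it is an equilibrium for $(-\infty,a]\cup\{b'\}$.
\end{proof}

The second lemma supplies such a plan. It overloads the server at first and
underloads it at the end, so that random fluctuations are damped in both
phases. Put $\theta_1=\kappa/(\kappa+\beta_1)<1$, $\theta_2=\kappa/\alpha>1$,
and
\[
I=\sup_{j\ge0}\{\theta_1j-S_j\},\qquad
R_k=\sup_{0\le j\le k}\{S_k-S_j-\theta_2(k-j)\}.
\]
For $u=2(1-\theta_1)/\sigma^2$, the inequality
$\E e^{-uX}\le1-u+u^2\sigma^2/2$ shows that $e^{u(\theta_1j-S_j)}$ is a
supermartingale. Hence $\mathbb{P}(I>x)\le e^{-ux}$ and $\E I\le1/u$. By time
reversal, $R_k$ is stochastically smaller than
$\sup_{j\ge0}\{S_j-\theta_2j\}$, whose mean is $\sigma^2/(2(\theta_2-1))$ by
the Pollaczek--Khinchine formula~\cite{A}. Thus, for every $k$,
\begin{equation}\label{eq:IR}
\kappa\,\E(I+R_k)\le\frac{\kappa\sigma^2}{2}
\left(\frac{\kappa+\beta_1}{\beta_1}+\frac{\alpha}{\beta_2}\right)=K .
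\end{equation}
We also note that, for any schedule,
\begin{equation}\label{eq:early}
P_\tau(k)\le-\beta_1\tau(k)+\kappa\bigl(\E D_\tau(k)-\tau(k)\bigr)
\qquad\text{if }\tau(k)\le0 .
\end{equation}

\begin{lem}\label{lem:lines}
If $\Psi_T(m,0,b)\le\beta_1T$, then there is a $(\beta_1T+K)$-feasible schedule
$\tau\le b$ of mass $m$ with
\begin{equation}\label{eq:end}
D_\tau(m)\le\bigl(b\vee(S_m-T)\bigr)+I+R_m .
\end{equation}
\end{lem}
\begin{proof}
Call a label $k\in[0,m]$ \emph{late} if $b>0$ and $k\ge m-b/\theta_2$, and
\emph{early} otherwise. Define
\[
\tau(k)=\begin{cases}
\min\{b,\ \theta_1k-T\}, & k\text{ early},\\
b-\theta_2(m-k), & k\text{ late}.
\end{cases}
\]
Late labels have $\tau(k)\ge0$. Early labels have $\tau(k)\le0$. The latter is
clear if $b\le0$. If $b>0$, then $\phi(s)\ge\kappa s$ and the hypothesis give
$\kappa(m-T)-\alpha b\le\beta_1T$, that is, $\theta_1(m-b/\theta_2)\le T$.
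Hence $\tau$ is a schedule, and $\tau\le b$.

Let $k$ be early. Then $D_\tau(k)\le S_k-T+I$. If $\tau(k)=\theta_1k-T$,
then~\eqref{eq:early} and the identity $\kappa(1-\theta_1)=\beta_1\theta_1$
give $P_\tau(k)\le\beta_1T+\kappa\E I$. If $\tau(k)=b$, then $S_k\le S_m$ gives
$P_\tau(k)\le\Psi_T(m,0,b)+\kappa\E I$. Both bounds are at most $\beta_1T+K$.

Let $k$ be late, and put $t=\tau(k)$ and $j=m-k$. Splitting the supremum that
defines $D_\tau(k)$ into early and late labels gives
\[
D_\tau(k)\le(S_k-T+I)\vee(t+R_k)\le\bigl(t\vee(S_k-T)\bigr)+I+R_k .
\]
So $P_\tau(k)\le\Psi_T(k,0,t)+K$. Now $0\le t\le b-j$ and
$\alpha t=\alpha b-\kappa j$. Therefore
\begin{align*}
\Psi_T(k,0,t)&=\kappa\,\E\bigl[t\vee(S_k-T)\bigr]-\alpha t\\
&\le\kappa\,\E\bigl[b\vee(S_k+j-T)\bigr]-\alpha b
\ \le\ \Psi_T(m,0,b).
\end{align*}
The last step is Jensen's inequality for the increment $S_m-S_k$, which is
independent of $S_k$ and has mean $j$. This proves feasibility. The two bounds
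on $D_\tau(k)$, taken at $k=m$, give~\eqref{eq:end}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Let $F$ be an equilibrium with cost $c=\beta_1T$ and schedule $\tau$. Since
$\tau\ge-T$,
\begin{equation}\label{eq:lower}
B_\tau(t)\ge t\vee(S_{k(t)}-T)\qquad\text{for }t\ge-T .
\end{equation}
Given $\epsilon>0$, the set $\{t:F(t)\ge1-\epsilon\}$ has positive $F$-measure.
So it contains a point $t\ge-T$ with $C_F(t)=c$. Put $m=k(t)$ and
$\ell=\lambda F(\{t\})$, so that $m+\ell\ge\lambda(1-\epsilon)$.
By~\eqref{eq:C} and~\eqref{eq:lower},
\[
c\ge\Psi_T(m,\ell,t)\ge H(T)-\kappa\lambda\epsilon .
\]
Thus $c\ge H(c/\beta_1)$, which means that $c\ge\uc$.

(b) Let $T=\uc/\beta_1$, and let $(m,b)$ attain $H(T)$. Then
\[
\Psi_T(m,0,b)\le\Psi_T(m,\lambda-m,b)=\beta_1T,
\]
so Lemma~\ref{lem:lines} applies. By~\eqref{eq:IR} and~\eqref{eq:end}, its
schedule satisfies the hypotheses of Lemma~\ref{lem:implement} with $c=\uc+K$.

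(c) An equilibrium for $\R$ has no atoms. The proof of (a) then has $\ell=0$
and gives $c_0\ge H_0(c_0/\beta_1)$. For the upper bound, apply
Lemma~\ref{lem:lines} with $T=\uc_0/\beta_1$, $m=\lambda$, and a point $b$ that
attains $H_0(T)$.
\end{proof}

\begin{remark}
Part (a) remains true if the operator may also pause the server or start it
late, since this can only postpone service. These instruments therefore improve
on a last call by at most $K$.
\end{remark}

By Theorem~\ref{thm:free}, a closing time alone never lowers the cost. We next
show that a suitable last call always does.

\begin{thm}\label{thm:strict}
For all $\lambda,\alpha,\beta_1,\beta_2>0$, some last-call set has an
equilibrium with cost strictly below $c_0$.
\end{thm}
\begin{proof}
Let $\tau$ be the schedule of an equilibrium for $\R$. Put $b=\tau(\lambda)$,
$m=\lambda-\epsilon$, $Y=b\vee D_\tau(m)$ and $Z=Y+S_\lambda-S_m$. If
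$S_\lambda=S_m$, then $Z\le D_\tau(\lambda)$. The opposite event has
probability at most $\epsilon$, and on it $Z\le D_\tau(\lambda)+b-\tau(m)$
by~\eqref{eq:D}. Since the slopes of $\phi$ lie in $[\alpha,\kappa]$,
\[
\E\,G(Y,\epsilon)-\eta(b)\le\E\phi(Z)-\frac{\alpha\epsilon}{2}-\eta(b)
\le c_0+\epsilon\Bigl(\kappa\bigl(b-\tau(m)\bigr)-\frac\alpha2\Bigr).
\]
As $\tau$ is left-continuous, we can fix $\epsilon\in(0,\lambda)$ for which the
right side is less than $c_0$.

It remains to pass part of this saving to the other customers. For $0<u<1$,
define
\[
\tau_u(k)=(1-u)\tau(k)+u\tau(k+\epsilon)\le b,\qquad 0\le k\le m .
\]
By Lemma~\ref{lem:delete} and convexity, $\tau_u$ is $(c_0-u\zeta)$-feasible.
Also, $D_{\tau_u}(m)\le D_\tau(m)+u(b-\tau(0))$. For small $u$,
Lemma~\ref{lem:implement} therefore applies with some $c<c_0$.
\end{proof}

\subsection{Fluid model}

In the fluid model the operator's problem has a closed-form solution. Define
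\[
\gamma=\begin{cases}
\beta_2, & \beta_2\le\alpha,\\[2pt]
(\alpha+\beta_2)/2, & \alpha\le\beta_2\le\alpha+2\beta_1,\\[2pt]
\sqrt{\beta_2(\alpha+2\beta_1)}-\beta_1, & \beta_2\ge\alpha+2\beta_1,
\end{cases}
\qquad r=1\vee\sqrt{\frac{\beta_2}{\alpha+2\beta_1}} .
\]

\begin{thm}\label{thm:fluid}
In the fluid model,
\[
c^*=\frac{\beta_1\gamma}{\beta_1+\gamma}\,\lambda .
\]
If $\alpha\ge\beta_2$, unrestricted admission is optimal. If $\alpha<\beta_2$,
then $c^*<\delta\lambda$, and $c^*$ is attained by the last-call set with
\[
b=-\frac{(r-1)\beta_1\lambda}{\beta_1+\gamma},\qquad
a=\frac{\alpha b-c^*}{\alpha+\beta_1}.
\]
In the corresponding equilibrium, customers arrive at rate
$(\alpha+\beta_1)/\alpha$ along $[-c^*/\beta_1,a]$, the queue empties at $b$,
and the remaining volume $r\beta_1\lambda/(\beta_1+\gamma)$ arrives at $b$.
\end{thm}
\begin{proof}
Here $I=R_k=0$. The proof of Theorem~\ref{thm:main}(a),(b) thus applies with
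$K=0$ and gives $c^*=\uc$.

Fix $T\in[0,\lambda)$ and put $v=\lambda-T$. Given $(m,b)$, let $y=b\vee(m-T)$,
so that $y\ge b$ and $\lambda-m\ge v-y$. If $y>v$, then
$\Psi_T(m,\lambda-m,b)\ge\beta_2y>\beta_2v$. Otherwise
\[
\Psi_T(m,\lambda-m,b)\ge g(y):=G(y,v-y)-\eta(y).
\]
For each $y\in[-T,v]$, equality holds at $(m,b)=(y+T,y)$.

On $[0,v]$ the function $g$ is affine, with $g(0)=\kappa v/2$ and
$g(v)=\beta_2v$. For $y\le0$, writing $L=v-y\ge v$,
\[
g(y)=\frac{(\alpha+2\beta_1)L}{2}+\frac{\beta_2v^2}{2L}-\beta_1v ,
\]
which is smallest at $L=rv$. Hence $\min_{y\le v}g(y)=\gamma v$, and
$H(T)\ge\gamma(\lambda-T)$. Now take $T=\gamma\lambda/(\beta_1+\gamma)$, so
that $\gamma v=\beta_1T$. A minimizer $y$ satisfies
$\beta_1y^-\le g(y)=\beta_1T$, so $y\ge-T$. Thus $H(T)=\beta_1T$, which gives
the formula for $c^*$.

If $\alpha\ge\beta_2$, this value is $\delta\lambda$. If $\alpha<\beta_2$, then
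$\gamma\le\kappa/2<\beta_2$, and the minimizer is $b=-(r-1)v$. Let
$\tau(k)=\alpha k/(\alpha+\beta_1)-T$ for $0\le k\le b+T$. Then
$D_\tau(k)=k-T\le0$, $P_\tau(k)=\beta_1T$ and $\tau(b+T)=a$. Arriving before
$-T$ costs more than $\beta_1T$, and the atom at $b$ pays $g(b)=\beta_1T$.
\end{proof}

\begin{remark}
The ratio of $c^*$ to the socially optimal cost is
$2\gamma(\beta_1+\beta_2)/(\beta_2(\beta_1+\gamma))$. It equals $2$, the price
of anarchy found in~\cite{SK}, exactly when $\alpha\ge\beta_2$. It tends to $1$
as $\alpha\to0$ and $\beta_1\to\infty$ with $\beta_2$ fixed.
\end{remark}

\begin{remark}
If $\alpha<\beta_2$, no interval attains $c^*$. By the argument of
Lemma~\ref{lem:noatom}, an equilibrium for an interval can have an atom only at
the left endpoint. If the equilibrium is not pure, the proof of
Theorem~\ref{thm:main}(a) can use $\ell=0$, and gives $c\ge\uc_0=\delta\lambda$.
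If it is pure at $t$, then $t^-<c/\beta_1$, and
$c\ge H(t^-)\ge\gamma(\lambda-t^-)>\gamma(\lambda-c/\beta_1)$. In both cases
$c>c^*$.
\end{remark}

\subsection{The value of controlling the hours}

We return to the stochastic model, with the cost rates and the service
distribution fixed.

\begin{thm}\label{thm:gain}
The saving $c_0-c^*$ is positive for every $\lambda$, and behaves as follows.

\noindent Case 1: If $\alpha<\beta_2$, then as $\lambda\to\infty$,
\[
c_0-c^*=\left(\delta-\frac{\beta_1\gamma}{\beta_1+\gamma}\right)\lambda
+O(\sqrt\lambda).
\]
Case 2: If $\alpha=\beta_2$, then as $\lambda\to\infty$,
\[
c_0-c^*\sim\delta\sigma\left(1-\sqrt{\frac{\alpha}{\alpha+\beta_1}}\right)
\sqrt{\frac{2\lambda}{\pi}} .
\]
Case 3: If $\alpha>\beta_2$, then for every $\lambda$,
\[
c_0-c^*\le K+\frac{\kappa^2\sigma^2}{8(\alpha-\beta_2)} .
\]
\end{thm}
\begin{proof}
Positivity is Theorem~\ref{thm:strict}. By Theorem~\ref{thm:main}, the saving
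differs from $\uc_0-\uc$ by at most $K$. We use two simple facts. First,
$\E|S_k-k|\le\sigma\sqrt k$. Second, if two nonincreasing functions differ by
at most $M$ everywhere, then so do the corresponding solutions
of~\eqref{eq:root}.

Case 1: The functions $H$ and $H_0$ differ from their fluid versions by at most
$2\kappa\sigma\sqrt\lambda$. The fluid version of $H_0$ is
$\beta_2(\lambda-T)^+$. Together with Theorem~\ref{thm:fluid}, this gives, for
all cost rates,
\begin{equation}\label{eq:first}
\uc=\frac{\beta_1\gamma}{\beta_1+\gamma}\lambda+O(\sqrt\lambda),\qquad
\uc_0=\delta\lambda+O(\sqrt\lambda).
\end{equation}

Case 2: Now $\phi(s)\ge2\alpha s$, with equality for $s\ge0$. Using
$2(x\vee y)=x+y+|x-y|$, we obtain
\begin{equation}\label{eq:critical}
\Psi_T(m,\lambda-m,b)\ge\alpha(\lambda-T)+\alpha\,\E|S_m-T-b|+\beta_1b^- ,
\end{equation}
with equality for $b\ge0$. By the central limit theorem and uniform
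integrability, both $\E|S_m-m|$ and $\min_x\E|S_m-x|$ are asymptotic to
$\sigma\sqrt{2m/\pi}$. Put $p=\alpha/(\alpha+\beta_1)$. By~\eqref{eq:first}, we
only need to consider $T=p\lambda+O(\sqrt\lambda)$.

Inequality~\eqref{eq:critical} with $m=\lambda$, and the choice $b=\lambda-T$,
show that
\[
H_0(T)=\alpha(\lambda-T)+\alpha\sigma\sqrt{2\lambda/\pi}+o(\sqrt\lambda).
\]
The choice $(m,b)=(T,0)$ shows that
\[
H(T)\le\alpha(\lambda-T)+\alpha\sigma\sqrt{2p\lambda/\pi}+o(\sqrt\lambda).
\]
By this bound and~\eqref{eq:critical}, a pair that attains $H(T)$ has
$b^-=O(\sqrt\lambda)$ and $|m-T-b|=O(\sqrt\lambda)$. Hence
$m\ge p\lambda-O(\sqrt\lambda)$, and~\eqref{eq:critical} gives the matching
lower bound on $H(T)$. Finally, the equation
$\beta_1T=\alpha(\lambda-T)+\alpha x$ is equivalent to
$\beta_1T=\delta(\lambda+x)$. Subtracting the two solutions proves the claim.

Case 3: Given $(m,b)$, put $\ell=\lambda-m$ and $Y=b\vee(S_m-T)$. Then
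\[
(b+\ell)\vee(S_\lambda-T)\le Y+\ell+(S_\lambda-S_m-\ell)^+ ,
\]
and the last term has mean at most $\sigma\sqrt\ell/2$. Moreover,
$\eta(b+\ell)\ge\eta(b)+\alpha\ell$, and
$\phi(Y+\ell)\le G(Y,\ell)+\kappa\ell/2$ by~\eqref{eq:G}. Therefore
\[
\Psi_T(\lambda,0,b+\ell)-\Psi_T(m,\ell,b)
\le\frac{\kappa\sigma\sqrt\ell-(\alpha-\beta_2)\ell}{2}
\le\frac{\kappa^2\sigma^2}{8(\alpha-\beta_2)} .
\]
The same constant bounds $H_0-H\ge0$, and hence $\uc_0-\uc$.
\end{proof}

\begin{remark}
The saving in Case 2 has no fluid counterpart. Without restrictions, the last
customer bears the uncertainty in the work of the whole population. With a last
call near time $0$, the final group bears the uncertainty of only a fraction
$p$ of it. The group's own work enters its cost only through the mean.
\end{remark}

\subsection{Multiple equilibria}

A last-call set can have equilibria with different costs. In the fluid model,
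take $\alpha=1$, $\beta_1=12$, $\beta_2=100$ and $\lambda=25$. Then
$c_0\approx267.9$, and Theorem~\ref{thm:fluid} gives $c^*=228$ with the set
$(-\infty,-18]\cup\{-6\}$.

The same set has an equilibrium with cost $c=29364/113\approx259.9$. To see
this, put $T=c/12$ and $u=(c-234)/101>0$, and let
$\tau(k)=\eta^{-1}(\phi(k-T)-c)$ for $0\le k\le T+u$. Then $D_\tau(k)=k-T$,
every label pays $c$, and $\tau$ runs continuously from $-T$ to $-18$. The
remaining volume is $312/101$. It arrives at $-6$ and pays $101u+156+78=c$.

We now show that such a discrepancy requires both $\alpha<\beta_1$ and $b<0$.
Below, $K_1,K_2,K_3$ depend only on $\alpha,\beta_1,\beta_2,\sigma$, and they
vanish in the fluid model. We first need a bound that holds in every
equilibrium.

\begin{lem}\label{lem:any}
Let $F$ be an equilibrium for the last-call set $(-\infty,a]\cup\{b\}$, with
cost $\beta_1T$ and schedule $\tau$. Put $m=\lambda F(a)$ and $Y=S_m-T$. Then
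$\E\bigl(B_\tau(t)-(t\vee Y)\bigr)^+\le K_1$ for all $t\le b$. If $a\le0$, then
also $\E(a-Y)^+\le K_1$.
\end{lem}
\begin{proof}
If $m=0$, then $B_\tau(t)=t$ for $t\le b$. If also $a\le0$, then
$\beta_1T\le C_F(a)=-\beta_1a$, so $a\le Y$.

Let $m>0$, so that $P_\tau=\beta_1T$ on $[0,m]$. Let $J$ be the supremum of
$(\tau(j)+T-S_j)^+$ over all $j\le m$ with $\tau(j)\le0$, and let $J=0$ if
there are none. Note that $J\le T$. If $k\le m$ and $\tau(k)\le0$, then
$D_\tau(k)\le S_k-T+J$, and~\eqref{eq:early} gives
$\tau(k)+T\le\theta_1(k+\E J)$. Hence $J\le I+\theta_1\E J$, and so
$\E J\le\E I/(1-\theta_1)$.

If $k\le m$ and $\tau(k)>0$, then $\alpha\tau(k)=\kappa\,\E D_\tau(k)-\beta_1T$.
By~\eqref{eq:D}, $\tau(k)-\tau(j)\ge\theta_2(k-j)$ whenever $j\le k\le m$ and
$\tau(j)>0$. Splitting the supremum in $B_\tau(t)$ according to the sign of
$\tau(j)$, we get
\[
B_\tau(t)\le(Y+J)\vee(t+R_{k(t)})\qquad\text{for }t\le b .
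\]
With~\eqref{eq:IR}, this proves the first claim.

If $a\le0$, then on $[\tau(m),a]$ the cost is
\[
C_F(t)=-\beta_1t+\alpha\,\E(D_\tau(m)-t)^++\beta_2\,\E D_\tau(m)^+ .
\]
It is strictly decreasing and starts at the equilibrium cost. So $\tau(m)=a$,
and $(a-Y)^+\le J$.
\end{proof}

\begin{thm}\label{thm:robust}
In both models, if $\alpha\ge\beta_1$ or $b\ge0$, then the costs of any two
equilibria for the last-call set $(-\infty,a]\cup\{b\}$ differ by at most
$K_3$. In particular, if $\alpha\ge\beta_1$, then every equilibrium for the set
in Theorem~\ref{thm:main}(b) has cost at most $c^*+K+K_3$.
\end{thm}
\begin{proof}
Take two equilibria with costs $\beta_1T<\beta_1T'$. We use the notation of
Lemma~\ref{lem:any}, with primes for the second equilibrium. We first claim
that $m<m'$. If $m'\le m$ and $m>0$, then Lemma~\ref{lem:compare}, applied to
the two schedules restricted to $[0,m']$, gives $T'\le T$. If $m=m'=0$, the two
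strategies coincide. This proves the claim.

Put $\Delta=T'-T$, $d=m'-m$, $z=d-\Delta$ and $\ell=\lambda-m\ge d>0$. Write
$x\lesssim y$ for $x\le y+K_2(1+\sqrt d)$, where $K_2$ may change from line to
line. It suffices to show that $d\lesssim0$ and $\Delta\lesssim0$, since the
first bounds $d$ and the second then bounds $\Delta$. Note that
$\E|Y'-(Y+z)|\le\sigma\sqrt d$.

Arriving at $b$ costs exactly $\beta_1T$ in the first equilibrium, and at least
$\beta_1T'$ in the second. By~\eqref{eq:lower} and Lemma~\ref{lem:any},
\begin{equation}\label{eq:atb}
\beta_1\Delta\lesssim
\E\bigl[G\bigl(b\vee(Y+z),\ell-d\bigr)-G(b\vee Y,\ell)\bigr].
\end{equation}
Arriving at $t=\tau'(m')\le a$ costs at least $\beta_1T$ in the first
equilibrium, and exactly $\beta_1T'$ in the second. In the same way,
\begin{equation}\label{eq:ata}
\E\bigl[\phi\bigl(t\vee(Y+z)\bigr)-\phi(t\vee Y)\bigr]\lesssim\beta_1\Delta .
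\end{equation}

Case 1: $z\le0$. The right side of~\eqref{eq:atb} is nonpositive, so
$d\le\Delta\lesssim0$.

Case 2: $z>0$ and $b\ge0$. The right side of~\eqref{eq:atb} equals
\[
\kappa\,\E\bigl[(b\vee(Y+z))-(b\vee Y)\bigr]-\kappa d/2 .
\]
The function $y\mapsto\phi(t\vee y)$ is nondecreasing and has slope $\kappa$ on
$(b,\infty)$. So the first term is at most the left side of~\eqref{eq:ata}. It
follows that $d\lesssim0$, and $\Delta<d$.

Case 3: $z>0$, $b<0$ and $\alpha\ge\beta_1$. The left side of~\eqref{eq:ata} is
at least $\alpha z-\alpha\,\E(a-Y)^+$. By Lemma~\ref{lem:any},
$z\lesssim\Delta$. Hence $d\lesssim2\Delta$ and $z\lesssim d/2$.

For fixed $y$, the function $h(s)=\E\phi(y+S_s)$ is convex, because $\phi$ is
convex and $S$ has stationary, independent, nonnegative increments. By Jensen's
inequality, $G(y+d/2,\ell-d)$ is at most the average of $h$ over
$[d/2,\ell-d/2]$. By convexity, this is at most its average over $[0,\ell]$,
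which is $G(y,\ell)$. Apply this with $y=b\vee Y$ in~\eqref{eq:atb}, using
$b\vee(Y+z)\le y+z$ and $z\lesssim d/2$. We get $\Delta\lesssim0$, and hence
$d\lesssim0$.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have treated the opening hours of a queue with earliness, tardiness and
waiting costs as a decision variable. Although the operator may choose any
closed set, two numbers are enough: a closing time and the time of one last
call. This is exact in the fluid model. In the stochastic model it holds up to
a constant that does not depend on the population size. The saving is a
nonvanishing fraction of the cost in a large population exactly when tardiness
is more costly than waiting.

Our results have two limitations. First, we do not identify an exactly optimal
set in the stochastic model, and the constant $K$ is not informative when
$\lambda$ is small. Second, $c^*$ is defined through the best equilibrium for
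each set. When $\alpha\ge\beta_1$, Theorem~\ref{thm:robust} shows that using
the worst one changes the value by at most a constant. When $\alpha<\beta_1$,
the best set for an operator who expects the worst equilibrium is not
determined here in general.

\end{document}
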